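\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\Nb}{\mathcal{N}_{[\,]}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Bigabs}[1]{\Big\lvert#1\Big\rvert}
\newcommand{\pnorm}[2]{\lVert#1\rVert_{#2}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Set structured empirical processes]{Sharp bounds for set structured empirical processes need neither adaptive truncation nor Gaussian randomization}
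\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han showed that global empirical risk minimizers (ERMs) over classes of sets attain the minimax rate even when the entropy integral diverges. His main theorem bounds the expected supremum of an empirical process from above under $L_p$ bracketing, and gives a matching lower bound. The upper bound is proved there by chaining with adaptive truncation, and the lower bound by Sudakov minorization and a multiplier inequality.

We give a short proof of the whole theorem that uses none of these tools. For the upper bound we chain along decreasing upper brackets. Every link is then non-positive, so its upper tail is sub-Gaussian and no link has to be truncated. For the lower bound we hide the index of a function in biased random signs, and note that a small supremum would allow least squares to recover the index more often than any procedure can. The lower bound needs no upper entropy assumption. The only result from empirical process theory that we quote is the symmetrization inequality.
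\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Consider least squares regression over a uniformly bounded class $\F$ whose $L_2$ entropy, with or without bracketing, has order $\epsilon^{-2\alpha}$. The minimax rate in squared loss is $n^{-1/(\alpha+1)}$. The entropy integral yields this rate for the global ERM when $\alpha<1$. In the non-Donsker regime $\alpha>1$ it yields only $n^{-1/(2\alpha)}$, and Birg\'e and Massart \cite{BM93} showed that global ERMs can really be this slow, up to logarithms.

Han \cite{Han21} proved that no such loss occurs for classes of sets. His applications rest on one theorem about the empirical process $\G_n$, namely \cite[Theorem 2.1]{Han21}. For a class $\CC$ of sets with entropy exponent $\alpha\neq1$, and for $n^{-1/(\alpha+1)}\lesssim\sigma^2\leq 1$, it gives
\begin{equation}\label{eq:intro}
\E\sup_{C\in\CC:\,P(C)\leq\sigma^2}\abs{\G_n(C)}\asymp\max\Big\{\sigma^{1-\alpha},\,n^{\frac{\alpha-1}{2(\alpha+1)}}\Big\}.
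\end{equation}
We reprove that theorem in its general form, for classes of functions and every $p\geq 1$. Each half follows from one observation.

\emph{The upper bound.} Chaining with brackets is usually obstructed by the sub-exponential term in Bernstein's inequality: a link of the chain can be small in $L_2$ and large in the supremum norm. The usual remedy, followed in \cite{Han21}, is to stop the chain at a level that depends on the sample point. But to bound $\G_n(f)$ from above, only the upper tail of each link matters. If we approach $f$ through majorants
\[
U_0f\geq U_1f\geq\cdots\geq U_Kf\geq f,
\]
then each link $g=U_kf-U_{k-1}f$ is non-positive. For $g\leq 0$, the upper tail of $\G_n(g)$ is sub-Gaussian with variance proxy $Pg^2$, however large $\abs{g}$ may be. Ordinary chaining therefore applies.

\emph{The lower bound.} Take $N$ well separated, centered functions $h_j$ of $L_2$ norm at most $\epsilon$. Attach to each $X_i$ a random sign $Y_i$ with conditional mean $th_j(X_i)$. If $nt^2\epsilon^2$ is a small multiple of $\log N$, no procedure can reliably recover $j$. Least squares does recover $j$, unless the empirical process indexed by the functions $yh_k(x)$ reaches the order $\sqrt n\,t\epsilon^2$. So that process is large. Symmetrization erases the signs $Y_i$, and so the original process is large too.

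\subsection{Related works}

The theorem is due to Han \cite{Han21}; the contribution here is the proof.

Han's upper bound adapts the adaptive truncation argument of Ossiander \cite{Oss87}, as presented in \cite[Lemma 2.14.3]{vdVW96}. Pollard \cite{Pol02} organizes that argument as a recursion, and Phandoidaen and Richter \cite[Section 7.2]{PR20} replace its indicator functions by clipping. Van de Geer and Lederer \cite[Section 6.1]{vdGL13} form the same running minima of upper brackets as we do, and then truncate adaptively. For sets, Kur, Dagan and Rakhlin \cite[Lemma 1]{KDR19} chain with Bernstein's inequality and stop before its sub-exponential term takes over. This does not reach the full theorem; see Remark \ref{rmk:twosided}. The sub-Gaussian lower tail of a sum of non-negative variables is well known, see for instance \cite{Mau03}. Our step is to orient the chain so that this fact applies to every link. We know of no earlier proof of a bracketing inequality that does so, although so elementary a step may have been noticed before.

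Han's lower bound \cite[Section 4.2]{Han21} transfers a packing from $L_2(P)$ to $L_2(\Prob_n)$ and applies the Gaussian Sudakov minorization. It then removes the Gaussian multipliers using the inequality of \cite{HW19}, estimates for Gaussian order statistics, and the upper bound. The cases $\alpha<1$ and $\alpha>1$ are treated separately. Earlier, Gin\'e and Koltchinskii \cite{GK06} used the minorization for Rademacher processes.

The idea of bounding a supremum from below by the difficulty of an estimation problem is not ours. Pathak and Zhivotovskiy \cite[Section 5.2]{PZ26a} prove the Gaussian Sudakov minorization in this way, and Zadik \cite{Zad26} proves the majorizing measure theorem. The method is extended to other additive noise in \cite{PZ26b}, and to Bernoulli processes, through a Cauchy channel, by Liu and Zadik \cite{LZ26}. We use a one-scale version with binary responses and random design. With this choice all distances are measured in $L_2(P)$ and there are no multipliers to remove.

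\subsection{Organization}

Section \ref{sec:ep} states the theorem and its version for sets. Section \ref{sec:erm} records the rate for ERMs over non-Donsker classes of sets. The proofs are in Sections \ref{sec:proof_ep} and \ref{sec:proof_erm}, and the Appendix states the symmetrization inequality.

\subsection{Notation}

We write $Pf=\int f\,\mathrm{d}P$ and $\pnorm{f}{p}=(P\abs{f}^p)^{1/p}$, and let $L_\infty(1)$ be the set of measurable $f$ with $\abs{f}\leq1$. Minimum and maximum are denoted by $\wedge$ and $\vee$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on those of the parameters $\alpha,p,L,c,\epsilon_*$ that occur in the statement at hand. Classes of functions and sets are countable, and a supremum over an empty class is $0$.

\section{Empirical processes indexed by sets}\label{sec:ep}

\subsection{Setup and assumptions}

Let $X_1,\ldots,X_n$ be i.i.d.\ with law $P$, let $\Prob_n$ be their empirical measure, and put $\G_n=\sqrt n(\Prob_n-P)$. For a class $\F$, let $\F(\sigma)=\{f\in\F:Pf^2\leq\sigma^2\}$. We identify a set with its indicator, so that $\CC(\sigma)=\{C\in\CC:P(C)\leq\sigma^2\}$.

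The bracketing number $\Nb(\epsilon,\F,L_p)$ is the least number of brackets $[\ell,u]=\{f:\ell\leq f\leq u\}$ with $\pnorm{u-\ell}{p}<\epsilon$ that cover $\F$. The covering number $\mathcal N(\epsilon,\F,L_p)$ is defined with open balls of radius $\epsilon$. The packing number $\mathcal D(\epsilon,\F,L_p)$ is the supremum of the sizes of subsets of $\F$ with pairwise distances at least $\epsilon$. A maximal packing is a cover, so $\mathcal D\geq\mathcal N$.

For a class of sets, the entropy conditions of \cite{Han21} are as follows. Here $\alpha,L,\epsilon_*>0$ are fixed.
\begin{enumerate}
\item[(E1)] $\log\Nb(\epsilon,\CC,L_1)\leq L\epsilon^{-\alpha}$ for all $\epsilon>0$.
\item[(E2)] $\log\mathcal N(\epsilon/4,\CC(\sqrt\epsilon),L_1)\geq L^{-1}\epsilon^{-\alpha}$ for $0<\epsilon\leq\epsilon_*^2$.
\end{enumerate}

\subsection{Upper and lower bounds}

\begin{theorem}[{\cite[Theorem 2.1]{Han21}}]\label{thm:main}
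Let $\F\subset L_\infty(1)$, let $\alpha,L,c,\epsilon_*,\sigma>0$, and let $n\geq1$.
\begin{enumerate}
\item Let $p\geq1$, $r=p\wedge2$ and $\alpha\neq r$. Suppose that $\sup_{f\in\F}\pnorm{f}{p}\leq\sigma$ and that $\log\Nb(\epsilon,\F,L_p)\leq L\epsilon^{-\alpha}$ for all $\epsilon>0$. Then
\begin{align}
\E\sup_{f\in\F}\abs{\G_n(f)}
&\lesssim\inf_{0<\gamma\leq\sigma/2}\Big\{(\sigma\one_{\alpha<r}+\gamma\one_{\alpha>r})^{\frac{r-\alpha}{2}}+\frac{\sigma^{-\alpha}}{\sqrt n}+\sqrt n\gamma\Big\}\label{eq:inf}\\
&\asymp
\begin{cases}
\sigma^{\frac{r-\alpha}{2}}+n^{-1/2}\sigma^{-\alpha},&\alpha<r,\\
n^{\frac{\alpha-r}{2(\alpha+2-r)}}+\sigma^{\frac{r-\alpha}{2}}+n^{-1/2}\sigma^{-\alpha},&\alpha>r.
\end{cases}\label{eq:closed}
\end{align}

\item Let $\alpha\neq1$. Suppose that for all $\epsilon>0$,
\begin{equation}\label{eq:upper_entropy}
L\epsilon^{-2\alpha}\geq
\begin{cases}
\log\Nb(\epsilon,\F,L_2)&\text{if }\alpha<1,\\
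\log\Nb(\epsilon^2,\F,L_1)&\text{if }\alpha>1.
\end{cases}
\end{equation}
If $\sigma^2\geq cn^{-1/(\alpha+1)}$, then
\[
\E\sup_{f\in\F(\sigma)}\abs{\G_n(f)}\lesssim\max\Big\{\sigma^{1-\alpha},\,n^{\frac{\alpha-1}{2(\alpha+1)}}\Big\}.
\]

\item Suppose that
\begin{equation}\label{eq:lower_entropy}
\log\mathcal D(\epsilon/2,\F(\epsilon),L_2)\geq L^{-1}\epsilon^{-2\alpha}\qquad\text{for }0<\epsilon\leq\epsilon_*.
\end{equation}
If $\sigma^2\geq cn^{-1/(\alpha+1)}$, with $\sigma\leq1$ in case $\alpha<1$, then
\begin{equation}\label{eq:lower}
\E\sup_{f\in\F(\sigma)}\abs{\G_n(f)}\gtrsim\max\Big\{\sigma^{1-\alpha},\,n^{\frac{\alpha-1}{2(\alpha+1)}}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{sec:proof_ep}.
\end{proof}

\begin{remark}[Comparison with the original statement]
Part (3) is more general than in \cite{Han21}: it does not assume \eqref{eq:upper_entropy}, it allows $\alpha=1$, and it has $\mathcal D$ in place of $\mathcal N$. We have written out two ranges that are implicit there. First, a lower entropy bound cannot hold for all $\epsilon>0$, since one ball covers $\F$ when $\epsilon$ is large. Second, \eqref{eq:lower} cannot hold for unbounded $\sigma$ when $\alpha<1$, since $\F(\sigma)=\F$ for all $\sigma\geq1$.
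\end{remark}

The version for sets is \eqref{eq:intro}.

\begin{theorem}[{\cite[Theorem 2.3]{Han21}}]\label{thm:sets}
Let $\alpha\neq1$ and $cn^{-1/(\alpha+1)}\leq\sigma^2\leq1$. Then (E1) implies the upper bound in \eqref{eq:intro}, and (E2) implies the lower bound.
\end{theorem}

\begin{proof}
Brackets for indicators may be taken with $0\leq\ell\leq u\leq1$, and then $P(u-\ell)^2\leq P(u-\ell)$. So (E1) implies \eqref{eq:upper_entropy}. The $L_1$ distance between indicators is the square of their $L_2$ distance, so (E2) and $\mathcal D\geq\mathcal N$ imply \eqref{eq:lower_entropy}.
\end{proof}

\section{Rate-optimal global ERMs}\label{sec:erm}

The chaining bound behind Theorem \ref{thm:main} does not require bounded functions. As a result, the rate for ERMs over non-Donsker classes of sets also follows without a multiplier inequality. Let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$ with $X\sim P$, and put
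\[
R(C)=\E\big(Y-\one_C(X)\big)^2,\qquad
\widehat C_n\in\mathop{\mathrm{arg\,min}}_{C\in\CC}\sum_{i=1}^n\big(Y_i-\one_C(X_i)\big)^2 .
\]
Ties are broken by a fixed enumeration of $\CC$.

\begin{corollary}\label{cor:erm}
Suppose that (E1) holds with $\alpha>1$, and that $\E[(1-2Y)^2\mid X]\leq B^2$ almost surely for some $B>0$. Then
\[
\E R(\widehat C_n)-\inf_{C\in\CC}R(C)\lesssim B\,n^{-1/(\alpha+1)}.
\]
\end{corollary}

\begin{proof}
See Section \ref{sec:proof_erm}.
\end{proof}

In image estimation, $Y=\one_{C_0}(X)+\xi$ with $C_0\in\CC$ and independent standard normal $\xi$, and the excess risk of $C$ is $P(C\Delta C_0)$. In edge estimation, with responses coded as $0$ and $1$, the label $\one_{C_0}(X)$ is flipped with probability $1/2-a$, and the excess risk is $2aP(C\Delta C_0)$. This gives the non-Donsker cases of \cite[Theorems 3.1 and 3.4]{Han21}. In binary classification $R$ is the misclassification probability, and we get the non-Donsker rate of \cite[Theorem 3.5]{Han21} in expectation. The remaining applications in \cite{Han21} combine Theorem \ref{thm:sets} with arguments specific to each model, which we do not revisit.

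\section{Proofs for Section \ref{sec:ep}}\label{sec:proof_ep}

\subsection{Proof of Theorem \ref{thm:main}-(1) and (2)}

We begin with the usual maximal inequality for a finite class. Note that it requires a bound on $g$ only from above, and that its last term vanishes when $b=0$.

\begin{lemma}\label{lem:finite}
Let $b\geq0$ and $v>0$. If $\mathcal G$ consists of $N$ functions $g$ with $g\leq b$ and $Pg^2\leq v$, then
\[
\E\max_{g\in\mathcal G}\G_n(g)\leq2\sqrt{v\log N}+\frac{b\log N}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. Otherwise define $\lambda$ by $1/\lambda=\sqrt{v/\log N}+b/\sqrt n$, so that $\lambda g/\sqrt n\leq1$. Since $e^x\leq1+x+x^2$ for all $x\leq1$,
\[
\E e^{\lambda\G_n(g)}\leq e^{-\lambda\sqrt nPg}\Big(1+\frac{\lambda Pg}{\sqrt n}+\frac{\lambda^2v}{n}\Big)^n\leq e^{\lambda^2v}.
\]
By Jensen's inequality, $\E\max_g\G_n(g)\leq\lambda^{-1}\log\sum_g\E e^{\lambda\G_n(g)}\leq\lambda^{-1}\log N+\lambda v$. Finally, $\lambda v\leq\sqrt{v\log N}$.
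\end{proof}

\begin{proposition}[Chaining from above]\label{prop:chain}
Let $\F\subset L_2(P)$ and $K\geq0$. Suppose that for each $0\leq k\leq K$, every $f\in\F$ has a majorant $u_kf\geq f$, taken from a fixed list of $N_k$ functions, with $P(u_kf-f)^2\leq v_k$, where $v_k>0$. Suppose also that $P(u_Kf-f)\leq\delta$. Then, with $H_k=\log(N_0\cdots N_k)$,
\[
\E\sup_{f\in\F}\G_n(f)\leq\E\max_{f\in\F}\G_n(u_0f)+2\sum_{k=1}^K\sqrt{v_{k-1}H_k}+\sqrt n\,\delta .
\]
\end{proposition}

\begin{proof}
Let $U_kf=u_0f\wedge\cdots\wedge u_kf$. Since $f\leq U_Kf\leq u_Kf$,
\[
\G_n(f)\leq\G_n(U_Kf)+\sqrt n\,\delta=\G_n(u_0f)+\sum_{k=1}^K\G_n(U_kf-U_{k-1}f)+\sqrt n\,\delta .
\]
The $k$th link is determined by $u_0f,\ldots,u_kf$, so it ranges over at most $e^{H_k}$ functions. It satisfies
\[
f-u_{k-1}f\leq U_kf-U_{k-1}f\leq0 .
\]
Apply Lemma \ref{lem:finite} to the $k$th links, with $b=0$ and $v=v_{k-1}$.
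\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}-(1)]
Suppose first that $\sigma\leq1$, and let $\epsilon_k=2^{-k}\sigma$. We apply Proposition \ref{prop:chain} to $\F\cup(-\F)$, over which the supremum of $\G_n$ is $\sup_{\F}\abs{\G_n}$. This class is covered by $N_k$ brackets of $L_p$ size at most $\epsilon_k$, where $\log N_k\leq(L+1)\epsilon_k^{-\alpha}$. Hence $H_k\lesssim\epsilon_k^{-\alpha}$. Let $u_kf=u\wedge1$, where $[\ell,u]$ is one of these brackets containing $f$.

Every $g$ with $\abs g\leq2$ satisfies $Pg^2\leq2P\abs{g}^r\leq2\pnorm{g}{p}^r$. So we may take $v_k=2\epsilon_k^r$ and $\delta=\epsilon_K$. Moreover $\abs{u_0f}\leq1$ and $\pnorm{u_0f}{p}\leq2\sigma$, so Lemma \ref{lem:finite} applies to the functions $u_0f$ with $b=1$ and $v=8\sigma^r$. Together these give
\begin{equation}\label{eq:sum}
\E\sup_{f\in\F}\abs{\G_n(f)}\lesssim\frac{\sigma^{-\alpha}}{\sqrt n}+\sum_{k=0}^K\epsilon_k^{(r-\alpha)/2}+\sqrt n\,\epsilon_K .
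\end{equation}
Given $0<\gamma\leq\sigma/2$, choose $K$ with $\gamma\leq\epsilon_K<2\gamma$. The geometric sum is of the order of its first term if $\alpha<r$, and of its last term if $\alpha>r$. This proves \eqref{eq:inf}.

We next evaluate the infimum, for any $\sigma>0$. If $\alpha<r$, let $\gamma\downarrow0$. If $\alpha>r$, the decreasing term $\gamma^{(r-\alpha)/2}$ meets the increasing term $\sqrt n\gamma$ at $\gamma_n=n^{-1/(\alpha+2-r)}$. The infimum of their sum is thus within a factor $2$ of $(\gamma_n\wedge\frac\sigma2)^{(r-\alpha)/2}$, which gives \eqref{eq:closed}.

Finally, if $\sigma>1$, the hypotheses also hold with $1$ in place of $\sigma$. The value of \eqref{eq:closed} at $1$ is at most three times its value at $\sigma$, so this case follows too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}-(2)]
If $\alpha>1$, apply (1) to $\F$ with $p=1$ and radius $1$. This gives the bound $n^{(\alpha-1)/(2(\alpha+1))}$. If $\alpha<1$, apply (1) to $\F(\sigma)$ with $p=2$ and exponent $2\alpha$. This gives $\sigma^{1-\alpha}+n^{-1/2}\sigma^{-2\alpha}$, which is $\lesssim\sigma^{1-\alpha}$ because $\sqrt n\sigma^{1+\alpha}\geq c^{(1+\alpha)/2}$.
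\end{proof}

\begin{remark}\label{rmk:twosided}
The sign of the links is essential. With $b=1$ in place of $b=0$, the bound \eqref{eq:sum} would acquire the term $n^{-1/2}\epsilon_K^{-\alpha}$. For $p=2$, $\sigma=1$ and $1<\alpha<2$, it would then diverge with $n$ for every choice of $K$, whereas \eqref{eq:closed} stays bounded.

Note also that \eqref{eq:sum} holds when $\alpha=r$. With $\sigma=1$ and $2^K\asymp\sqrt n$ it gives the bound $\log(en)$ of \cite[Remark 2.4]{Han21}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}-(3)}

Both terms in \eqref{eq:lower} come from the following inequality of Sudakov type.

\begin{proposition}\label{prop:lower}
Let $\epsilon>0$ and $M\geq64$. Suppose that $f_1,\ldots,f_M\in L_\infty(1)$ satisfy $\pnorm{f_j}{2}\leq\epsilon$, and $\pnorm{f_j-f_k}{2}\geq\epsilon/2$ for $j\neq k$. Then
\[
\E\max_{j\leq M}\abs{\G_n(f_j)}\geq\frac1{500}\min\big\{\sqrt n\,\epsilon^2,\ \epsilon\sqrt{\log M}\big\}.
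\]
\end{proposition}

\begin{proof}
The means $Pf_j$ lie in $[-\epsilon,\epsilon]$. So after relabeling, the first $N\geq M/8\geq\sqrt M\geq8$ of them lie in one interval of length $\epsilon/4$. The centered functions $h_j=f_j-Pf_j$, $j\leq N$, then satisfy
\[
\abs{h_j}\leq2,\qquad Ph_j^2\leq\epsilon^2,\qquad P(h_j-h_k)^2\geq\frac{\epsilon^2}{4}-\frac{\epsilon^2}{16}=\frac{3\epsilon^2}{16}\quad(j\neq k).
\]
Let $Q_0$ be the law of $(X_i,Y_i)_{i\leq n}$ when the $Y_i$ are i.i.d.\ uniform signs, independent of the $X_i$. For $1\leq j\leq N$ define $Q_j$ by
\[
\frac{\mathrm dQ_j}{\mathrm dQ_0}=\Lambda_j=\prod_{i=1}^n\big(1+tY_ih_j(X_i)\big),\qquad t=\frac12\min\bigg\{1,\sqrt{\frac{\log N}{n\epsilon^2}}\bigg\}.
\]
Write $\E_j$ for expectation under $Q_j$. Under $Q_j$ the pairs are i.i.d., $X_i$ still has law $P$, and $\E_j[Y_i\mid X_i]=th_j(X_i)$. Put $S_k=n^{-1}\sum_iY_ih_k(X_i)$, and estimate $j$ by the first maximizer $J$ of $k\mapsto S_k-\frac t2Ph_k^2$.

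\emph{The estimator often fails.} We have $\E_0\Lambda_j^2=(1+t^2Ph_j^2)^n\leq e^{nt^2\epsilon^2}\leq N^{1/4}$. Hence
\[
\sum_{j=1}^NQ_j(J=j)=\E_0\Lambda_J\leq\Big(\sum_{j=1}^N\E_0\Lambda_j^2\Big)^{1/2}\leq N^{5/8}\leq\frac N2,
\]
which is the familiar $\chi^2$ form of Fano's inequality. Fix $j$ with $Q_j(J\neq j)\geq1/2$.

\emph{Failure forces a large deviation.} Let $Z_k=S_k-\E_jS_k=S_k-tP(h_jh_k)$. The inequality $S_J-\frac t2Ph_J^2\geq S_j-\frac t2Ph_j^2$ rearranges to $Z_J-Z_j\geq\frac t2P(h_J-h_j)^2$. Thus $\max_k\abs{Z_k}\geq3t\epsilon^2/64$ whenever $J\neq j$, and
\begin{equation}\label{eq:large}
\E_j\max_k\abs{Z_k}\geq\frac{3t\epsilon^2}{128}.
\end{equation}

\emph{Symmetrization erases the signs.} Let $\eta_i$ be further independent uniform signs. Under $Q_j$, the pairs $(X_i,\eta_iY_i)$ have the same joint law as the pairs $(X_i,\eta_i)$. The two halves of Lemma \ref{lem:sym} therefore give
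\begin{align*}
\E_j\max_k\abs{Z_k}&\leq\frac2n\,\E_j\max_k\Bigabs{\sum_{i=1}^n\eta_iY_ih_k(X_i)}\\
&=\frac2n\,\E\max_k\Bigabs{\sum_{i=1}^n\eta_ih_k(X_i)}\leq\frac4{\sqrt n}\,\E\max_k\abs{\G_n(f_k)}.
\end{align*}
With \eqref{eq:large}, this yields $\E\max_k\abs{\G_n(f_k)}\geq3\sqrt n\,t\epsilon^2/512$. It remains to insert the value of $t$ and use $\log N\geq\frac12\log M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}-(3)]
Decreasing $c$ and $\epsilon_*$, we may assume that $c,\epsilon_*\leq1$ and $L^{-1}\epsilon_*^{-2\alpha}\geq\log64$. Let $\sigma_n^2=cn^{-1/(\alpha+1)}$, and take any $s\in[\sigma_n,\sigma\wedge1]$. By \eqref{eq:lower_entropy}, Proposition \ref{prop:lower} applies with $\epsilon=\epsilon_*s$ to a finite subset of $\F(\epsilon)\subset\F(\sigma)$ with $\log M\geq L^{-1}\epsilon^{-2\alpha}$. Hence
\[
\E\sup_{f\in\F(\sigma)}\abs{\G_n(f)}\gtrsim\min\{\sqrt n\,s^2,s^{1-\alpha}\}\gtrsim s^{1-\alpha},
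\]
where the last step uses $\sqrt n\,s^{1+\alpha}\geq c^{(1+\alpha)/2}$. The choices $s=\sigma\wedge1$ and $s=\sigma_n$ give the two terms in \eqref{eq:lower}.
\end{proof}

\section{Proofs for Section \ref{sec:erm}}\label{sec:proof_erm}

\begin{proof}[Proof of Corollary \ref{cor:erm}]
Let $W=1-2Y$, and let $\G_n$ now denote the empirical process of the pairs $(X_i,Y_i)$. Since $(Y-\one_C)^2=Y^2+W\one_C$, the definition of $\widehat C_n$ gives
\[
R(\widehat C_n)-\inf_{C\in\CC}R(C)\leq\frac2{\sqrt n}\sup_{C\in\CC}\abs{\G_n(W\one_C)}.
\]
Apply Proposition \ref{prop:chain} to the functions $f=sW\one_C$, where $s=\pm1$ and $C\in\CC$. Take $u_0f=\abs W$ for every $f$, so that the first term of the bound vanishes. For $k\geq1$, use (E1) to cover $\CC$ by brackets $[\ell,u]$ with $0\leq\ell\leq u\leq1$ and $P(u-\ell)\leq2^{-k}$. For a bracket containing $\one_C$, put $u_kf=(sW\ell)\vee(sWu)$. Then $0\leq u_kf-f\leq\abs W(u-\ell)$.

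Conditioning on $X$, we see that we may take $v_k=4B^22^{-k}$ for all $k\geq0$, and $\delta=2B2^{-K}$. Also $H_k\lesssim2^{k\alpha}$. Therefore
\[
\E\sup_{C\in\CC}\abs{\G_n(W\one_C)}\lesssim B\big(2^{K(\alpha-1)/2}+\sqrt n\,2^{-K}\big).
\]
Choose $K$ with $2^K\asymp n^{1/(\alpha+1)}$.
\end{proof}

\appendix

\section{A useful tool}

The proof of Proposition \ref{prop:lower} uses the standard symmetrization inequality.

\begin{lemma}[{\cite[Lemmas 2.3.1 and 2.3.6]{vdVW96}}]\label{lem:sym}
Let $V_1,\ldots,V_n$ be i.i.d.\ with law $Q$, and let $\eta_1,\ldots,\eta_n$ be i.i.d.\ uniform signs independent of them. For every finite class $\mathcal G\subset L_1(Q)$,
\begin{align*}
\frac12\,\E\max_{g\in\mathcal G}\Bigabs{\sum_{i=1}^n\eta_i\big(g(V_i)-Qg\big)}
&\leq\E\max_{g\in\mathcal G}\Bigabs{\sum_{i=1}^n\big(g(V_i)-Qg\big)}\\
&\leq2\,\E\max_{g\in\mathcal G}\Bigabs{\sum_{i=1}^n\eta_ig(V_i)}.
\end{align*}
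\end{lemma}

\end{document}
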